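# Consistent variable selection via multiple testing with two error moments: the worst-case price of small leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the set $I_0$ of non-zero coefficients in the model $Y=X\beta+\varepsilon$. The design $X$ is any deterministic $n\times p$ matrix of rank $p$, and the errors are independent and centered, with a known bound on their variances. Let $r$ be the largest leverage, let $p\to\infty$, and measure coefficients in least squares standard errors. We construct randomized $p$-values that are valid in finite samples and computable in polynomial time, and we give conditions under which they make the Bonferroni and false discovery rate (FDR) methods consistent. If $r\log p\to0$, the Bonferroni method needs only the Gaussian signal size $\sqrt{2\log p}+\sqrt{2\log|I_0|}$, to first order. We then determine the effect of larger leverage. If $r\sqrt{\log p}\to0$ and $I_0$ is unrestricted, the signal needed in the least favorable design is $(2+o(1))\sqrt{(p^{2r}-1)/r}$. The selector attaining this last constant comes from a minimax argument and is not shown to be computationally efficient.

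*Keywords:* Bonferroni correction; False discovery rate; Heavy tails; Leverage; Variable selection; Volume sampling

## 1. Introduction

A multiple testing rule becomes a variable selection rule once it is given one $p$-value for each regression coefficient. The Bonferroni correction and the FDR procedures of Benjamini and Hochberg (1995) and Benjamini and Yekutieli (2001) can be used in this way, with no search over submodels. This paper asks how much such rules must assume about the design when little is known about the errors.

We observe

$$Y=X\beta+\varepsilon,\qquad I_0=\{j:\beta_j\ne0\},\qquad p_0=|I_0|,\tag{1.1}$$

where $X$ is a deterministic $n\times p$ matrix of rank $p$, and

$$\varepsilon_1,\dots,\varepsilon_n\ \text{are independent},\qquad \mathbb E\varepsilon_i=0,\qquad \mathbb E\varepsilon_i^2\le\sigma^2 .\tag{1.2}$$

All quantities, including the error laws, may change with $n$. The bound $\sigma$ is known, except in Corollary 2.6. Write $(X^TX)^{-1}=(m_{ij})$ and $H=X(X^TX)^{-1}X^T=(h_{ij})$, and set

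$$r=\max_i h_{ii},\qquad \mu=\min_{j\in I_0}\frac{|\beta_j|}{\sigma\sqrt{m_{jj}}},$$

with $\mu=\infty$ if $\beta=0$. An estimator $\widehat I$ is consistent if $\mathbb P(\widehat I=I_0)\to1$.

Bunea, Wegkamp and Auguste (2006, Theorem 2.5) obtained consistency of the Bonferroni and FDR methods based on least squares $t$-statistics. They assume identically distributed errors with more than four moments, $p\le\sqrt n/\log n$, $\max_jm_{jj}\le1/\log n$ and $p^2r\to0$. As $r\ge p/n$, the last condition forces $p=o(n^{1/3})$.

The signal needed under Gaussian noise has since been studied closely. In the sequence model the boundary is $\sqrt{2\log p}+\sqrt{2\log p_0}$ to first order; see Butucea et al. (2018), and Gao and Stoev (2020), who also treat dependent and other light-tailed errors. Sparse regression has been treated for sparse Gram matrices (Jin et al., 2014) and for random designs (Ndaoud and Tsybakov, 2020; Gao and Aragam, 2025). Ndaoud and Tsybakov also give a median-of-means selector for heavy tails. These regression results allow $p>n$, but they rely on sparsity and on the structure or randomness of $X$.

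Robust methods form a second line of work. For general fixed designs, the distribution theory of M-estimators was developed under $p^2r\to0$ (Huber, 1973), $p^{3/2}r\to0$ (Yohai and Maronna, 1979) and $n^{1/3}(\log n)^{2/3}r\to0$ (Mammen, 1989). Lei et al. (2018) reach $p\asymp n$ under further conditions on the design and the errors. Selection, however, requires error probabilities of order $1/p$, which limit laws do not provide. Catoni (2012) obtained such bounds for a single mean, with the Gaussian constant and only two moments. Regression versions such as Hsu and Sabato (2016) and Sun et al. (2020) bound the error of the whole vector, at a cost that grows with $p$.

We give coordinatewise bounds in which the design enters only through $m_{jj}$ and $r$. They lead to two results.

- Theorem 2.5 replaces $p^2r\to0$ by $r\log p\to0$ for test levels that are at least a fixed negative power of $p$. It needs only (1.2), and it reaches the Gaussian boundary in polynomial time. When $r=O(p/n)$, it allows $p\log p=o(n)$.
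- Theorem 2.7 shows that, for $r\sqrt{\log p}\to0$ and unrestricted $I_0$, the critical value of $\mu$ in the worst design with leverages at most $r$ is asymptotic to

$$a(p,r)=2\sqrt{\frac{p^{2r}-1}{r}} .\tag{1.3}$$

Thus, under (1.2), the Gaussian value $2\sqrt{2\log p}$ is attainable in all these designs if and only if $r\log p\to0$. Neither result restricts the condition number of $X$. We are not aware of earlier versions of either.

Section 2.1 describes the procedures and Section 2.2 contains the two theorems. Section 3 examines the one-way layout, which is the least favorable design. Supporting lemmas are proved in the Appendix.

## 2. Consistent selection via subsampled $p$-values

### 2.1. The procedures

Choose a level $0<q\le e^{-2}$, and put

$$D=\log\frac pq,\quad \bar r=r+D^{-2},\quad \tau=\min\Big\{\sqrt{\bar r/D},\,\frac1D\Big\},\quad \rho=\tau+\bar r,\quad N=\Big\lceil D^4\log\frac nq\Big\rceil .$$

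Let $X_B$ denote the rows of $X$ indexed by $B$. Let $\mathcal G$ be the set of polynomials $g(z)=g_0+g_1z+g_2z^2$ that are non-negative on $\mathbb R$ and have $g_0+g_2=1$. This is a filled planar ellipse. Each $g\in\mathcal G$ satisfies $\mathbb Eg(Z)\le1$ whenever $Z$ is centered with variance at most one.

- Draw $B^0\subseteq\{1,\dots,n\}$ of size $p$ with probability $\det(X_{B^0})^2/\det(X^TX)$. Add each remaining index independently with probability $\tau$, and call the result $B$. Generate $N$ independent copies $B_1,\dots,B_N$, independently of $Y$.
- Compute the least squares estimate $\widehat\beta^{(l)}$ from the rows in $B_l$, and set

$$Z_{jl}=\frac{\sqrt\tau\,\widehat\beta^{(l)}_j}{\sigma\sqrt{m_{jj}}},\qquad L_j(g)=\prod_{l=1}^Ng(Z_{jl})^{1/(N\rho)} .$$

- Let $\Omega$ be the event that no index lies in more than $N\rho$ of the sets $B_l$. Outside $\Omega$ put all $\pi_j=1$. On $\Omega$ put

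$$\pi_j=\min\Big\{1,\ \frac{\kappa}{\max_{g\in\mathcal G}L_j(g)}\Big\},\qquad \kappa=e(1+1/\rho)^2 .\tag{2.1}$$

The Bonferroni method selects $\widehat I=\{j:\pi_j\le q/p\}$. For the FDR method, let $c_p=\sum_{i\le p}1/i$ and let $k$ be the largest $i$ with $\pi_{(i)}\le iq/(pc_p)$. It selects $\widehat I=\{j:\pi_j\le kq/(pc_p)\}$, or the empty set if there is no such $i$.

The set $B^0$ can be drawn in polynomial time (Hough et al., 2006). The remaining work consists of $N$ least squares fits and $p$ concave maximizations in two variables.

The ingredients have several sources. The law of $B$ is a form of volume sampling (Dereziński and Warmuth, 2018; Dereziński et al., 2020). Minsker (2023) used overlapping subsamples to improve the median of means. The maximum in (2.1) is a dual empirical likelihood statistic of the kind studied by Agrawal et al. (2021), and we calibrate it by the volume argument of Blum and Kalai (1999). What links them here is Lemma A.2: in every design, the $N$ overlapping fits obey the exponential bounds of $1/\rho$ independent ones.

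### 2.2. Theoretical results

Let $R=|\widehat I|$ and $V=|\widehat I\setminus I_0|$. We first control false selections.

**Lemma 2.1.** *Under (1.1) and (1.2), $\mathbb P(\pi_j\le x)\le x$ for $j\notin I_0$ and $0<x<1$. Moreover, $\mathbb P(V\ge1)\le q$ for the Bonferroni method, and $\mathbb P(V\ge1)\le q\min\{p_0+1,\,p/c_p\}$ for the FDR method.*

**Proof.** Let $\bar L_j$ be the average of $L_j(g)$ under the uniform distribution on $\mathcal G$. Lemma A.2 gives $\mathbb E1_\Omega\bar L_j\le1$ for $j\notin I_0$.

Let $g^*$ maximize $L_j$, and put $\gamma=\rho/(1+\rho)$. The set $(1-\gamma)g^*+\gamma\mathcal G$ occupies a fraction $\gamma^2$ of $\mathcal G$. On this set,

$$L_j\ge(1-\gamma)^{1/\rho}L_j(g^*)\ge L_j(g^*)/e .$$

Hence $\bar L_j\ge L_j(g^*)/\kappa$, and Markov's inequality proves the first claim.

Union bounds give $\mathbb P(V\ge1)\le q$ for Bonferroni and $\mathbb P(V\ge1)\le pq/c_p$ for FDR. The FDR method also satisfies $\mathbb E\{V/\max(R,1)\}\le q$ for valid $p$-values under any dependence (Benjamini and Yekutieli, 2001, Theorem 1.3; Blanchard and Roquain, 2008). Since $V\ge1$ implies $V/R\ge1/(p_0+1)$, the remaining bound follows. □

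We use the following condition on the level.

(C) $q\to0$. For the FDR method, also $q\min\{p_0+1,\,p/c_p\}\to0$.

When $p_0\ge1$, define

$$\xi=\frac qp\quad\text{(Bonferroni)},\qquad \xi=\frac{p_0q}{pc_p}\quad\text{(FDR)},\qquad \Lambda=\log\frac{p_0}{\xi}.$$

For either method, $I_0\subseteq\widehat I$ as soon as $\pi_j\le\xi$ for all $j\in I_0$.

**Remark 2.2.** Condition (C) follows from the level condition of Bunea et al. (2006), which includes $q\to0$ and $pq/\log p\to0$. Their bound on $m_{jj}$, for coefficients bounded away from zero, makes $\mu$ at least an unspecified multiple of $\sqrt{\log n}$. The multiple matters, so we state our conditions directly in terms of $\mu$.

**Remark 2.3.** We always have $D\le\Lambda\le2D$. Under (C), eventually $\xi\le1/p$. Then $\log p_0\le\log(1/\xi)$ and $D/2\le\log(1/\xi)\le2D$. Also $\log\kappa=O(\log D)$, because $\rho\ge D^{-2}$.

The next lemma controls omissions.

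**Lemma 2.4.** *Under (1.1) and (1.2), for $j\in I_0$, $0<x<1$ and $0<\alpha\le1$,*

$$\mathbb P(\{\pi_j>x\}\cap\Omega)\le\frac\kappa x\Big(1+\frac{\tau\mu^2}4\Big)^{-1/\rho},\tag{2.2}$$

$$\mathbb P(\{\pi_j>x\}\cap\Omega)\le\Big(\frac\kappa x\Big)^\alpha\exp\Big\{-\frac{\alpha b^2}{2(1+\alpha)}\Big\},\qquad b^2=\frac{\tau\mu^2}{\rho(1+\tau\mu^2)} .\tag{2.3}$$

**Proof.** Since $\mathcal G$ is invariant under $z\mapsto-z$, we may take $\beta_j>0$. By Lemma A.2, $Z_{j1}$ has mean $\Delta\ge\sqrt\tau\mu$ and variance at most one. On the event in question, $L_j(g)<\kappa/x$ for every $g\in\mathcal G$. For strictly positive $g$, Markov's inequality and Lemma A.2 therefore bound its probability by

$$(\kappa/x)^\alpha\{\mathbb Eg(Z_{j1})^{-\alpha}\}^{1/\rho}.$$

Apply Lemma A.3(a) with $\alpha=1$ to get (2.2), and Lemma A.3(b) to get (2.3). □

**Theorem 2.5.** *Assume (1.1), (1.2) and (C). The Bonferroni and FDR methods based on (2.1) are consistent if $p_0=0$. For $p_0\ge1$ they are consistent under either of the following conditions.*

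*(i) $r\log(p/q)\to0$ and, for some fixed $\delta>0$,*

$$\mu\ge(1+\delta)\Big\{\sqrt{2\log(1/\xi)}+\sqrt{2\log p_0}\Big\}.$$

*(ii) $r\to0$ and $\mu\ge16\sqrt\Lambda\,e^{r\Lambda/2}$.*

*In particular, if $p\to\infty$ and $r\log p\to0$, the Bonferroni method with $q=1/\log p$ is consistent whenever $\mu\ge(1+\delta)(\sqrt{2\log p}+\sqrt{2\log p_0})$.*

**Proof.** Lemmas 2.1 and A.1 give $\mathbb P(V\ge1)+\mathbb P(\Omega^c)\to0$. It remains to show that

$$\Sigma=\sum_{j\in I_0}\mathbb P(\{\pi_j>\xi\}\cap\Omega)\to0 .$$

Note that $D\to\infty$.

(i) We may assume $\delta\le1$. Since $\bar rD\to0$, we have $\tau D\to0$ and $\rho/\tau\to1$. Put $D'=\log(\kappa/\xi)$, so that $D'\sim\log(1/\xi)$ by Remark 2.3. The quantity $b$ in (2.3) increases with $\mu$. Evaluating it at the assumed lower bound for $\mu$, which is $O(\sqrt D)$, shows that eventually

$$b\ge(1+\delta/2)\big(\sqrt{2D'}+\sqrt{2\log p_0}\big).$$

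Take $\alpha=\max\{\sqrt{(\log p_0)/D'},\,\delta/8\}\le1$. Then $b\ge(1+\delta/4)(1+\alpha)\sqrt{2D'}$, and (2.3) yields

$$\Sigma\le p_0\exp\{\alpha D'-(1+\delta/2)\alpha(1+\alpha)D'\}\le p_0e^{-\alpha^2D'}e^{-\delta\alpha D'/2}\le e^{-\delta^2D'/16}\to0 .$$

(ii) By (2.2),

$$\Sigma\le\kappa e^\Lambda\big(1+64\tau\Lambda e^{r\Lambda}\big)^{-1/\rho}.$$

Suppose that $\bar rD<1$. Then $\rho\le2\tau$ and $\tau\Lambda\le2$. Concavity gives $\log(1+64x)\ge2.4x$ on $[0,2]$, so $\Sigma\le\kappa e^{-\Lambda/5}$.

Suppose instead that $\bar rD\ge1$. Then $\tau=1/D$, so $\tau\Lambda\ge1$ and $\rho\Lambda\le r\Lambda+3$. As $64>e^4$, we get $\Sigma\le\kappa e^{-1/\rho}$.

The first bound tends to zero by Remark 2.3, and the second because $\rho\to0$. □

For a fixed error law, as in Bunea et al. (2006), the variance need not be known.

**Corollary 2.6.** *Let the errors be i.i.d. from a fixed centered law with variance $\sigma^2\in(0,\infty)$, and let $S^2=\|Y-HY\|^2/(n-p)$. Fix $\eta>0$ and run the procedures with $(1+\eta)S$ in place of $\sigma$. Then Theorem 2.5 holds with $\mu$ replaced by $\mu/(1+2\eta)$, provided $r\to0$.*

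**Proof.** We have $\|\varepsilon\|^2/n\to\sigma^2$ in probability, and $\mathbb E\|H\varepsilon\|^2/n=\sigma^2p/n\le\sigma^2r\to0$. So $(1+\eta)S\in[\sigma,(1+2\eta)\sigma]$ with probability tending to one.

If $g\in\mathcal G$ and $0<\theta\le1$, then $z\mapsto g(\theta z)$ is dominated by a member of $\mathcal G$. Hence each $\pi_j$ is non-decreasing in the value used for $\sigma$. On the event above, $\widehat I$ therefore lies between the sets selected with $(1+2\eta)\sigma$ and with $\sigma$. Theorem 2.5 applies to both. □

Part (ii) of Theorem 2.5 asks for a larger signal as $r\log p$ grows. We now show that an increase is unavoidable, and find its size. Let

$$\mathcal R(X,a)=\inf_{\widehat I}\ \sup\ \mathbb P(\widehat I\ne I_0),$$

where the infimum is over all selectors, possibly randomized. The supremum is over all $\beta$ with $\mu\ge a$ and all error laws satisfying (1.2). Let $\mathcal X(p,r)$ consist of the matrices with $p$ columns, any number of rows, rank $p$ and all leverages at most $r$.

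**Theorem 2.7.** *Let $p\to\infty$ and $r\sqrt{\log p}\to0$, and let $a(p,r)$ be given by (1.3). For every fixed $0<\delta<1$,*

$$\sup_{X\in\mathcal X(p,r)}\mathcal R\big(X,(1+\delta)a(p,r)\big)\to0,\qquad \sup_{X\in\mathcal X(p,r)}\mathcal R\big(X,(1-\delta)a(p,r)\big)\to1 .$$

**Proof.** Take $\sigma=1$. With $x=r\log p$,

$$\frac{a(p,r)}{2\sqrt{2\log p}}=\Big(\frac{e^{2x}-1}{2x}\Big)^{1/2}\in[1,e^x].\tag{2.4}$$

*Upper bound.* Replacing $r$ by $\max(r,c/\log p)$ enlarges the class of designs and multiplies $a(p,r)$ by at most $e^c$. After halving $\delta$, we may thus assume that $r\log p\ge c$ for a small fixed $c>0$. Put $c'=1-e^{-2c}$. Choose $0<\eta<\min(1/2,2c)$ with

$$(1-\eta)^2(1+\delta)\ge1,\qquad 4\eta\le\log(1+\delta c').$$

Let $a=(1+\delta)a(p,r)$ and $x_0=r(1-\eta)^2a^2/4$. Then

$$x_0\ge(1+\delta)(p^{2r}-1)\ge\eta,\qquad 1+x_0\ge(1+\delta c')p^{2r}.$$

Let $\gamma$ be the bound in Lemma A.5. For large $p$,

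$$\log(p\gamma)\le\frac\eta r+2Kr\log p-\Big(\frac1{2r}-K\Big)\log(1+\delta c')\le-\frac{\eta-o(1)}r\to-\infty,$$

where we used $r^2\log p\to0$.

The unit vector $u_j=X(X^TX)^{-1}e_j/\sqrt{m_{jj}}$ satisfies $\langle u_j,X\beta\rangle=\beta_j/\sqrt{m_{jj}}$. Let $\phi_j$ be the test given by Lemma A.6 for $u_j$. Select $j$ if $\max\{\phi_j(Y),\phi_j(-Y)\}>1/2$. Since $-\varepsilon$ also satisfies (1.2), Markov's inequality shows that each decision is wrong with probability at most $12\gamma$. Thus $\mathcal R(X,a)\le12p\gamma\to0$, uniformly in $X$.

*Lower bound.* Let $k=2\lceil1/(2r)\rceil\le1/r+2$. Take the one-way layout in which each $\beta_j$ is observed $k$ times, so that $h_{ii}=m_{jj}=1/k\le r$. Put $a=(1-\delta)a(p,r)$ and $\Delta=a/\sqrt k$. Draw the $\beta_j$ independently and uniformly from $\{0,\Delta\}$.

The groups below are independent. If the Bayes error in one group is $e_*$, no selector is correct with average probability above $(1-e_*)^p$. So it suffices to prove that $pe_*\to\infty$. By passing to subsequences, we may assume that either $r\log p\to0$ or $r\log p\ge c>0$.

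In the first case use standard normal errors. Then $e_*=\Phi(-a/2)$, and $pe_*\to\infty$ by (2.4).

In the second case let $b=(1+\Delta^2/4)^{1/2}$ and $\theta=1/2-\Delta/(4b)$. Let the observations in group $j$ independently take the values $\Delta/2\pm b$. The larger value has probability $\theta$ if $\beta_j=0$, and $1-\theta$ if $\beta_j=\Delta$. For each $\beta$, the errors are then independent and centered, with variance $4b^2\theta(1-\theta)=1$.

A sample containing each value $k/2$ times is equally likely under the two hypotheses. Hence

$$e_*\ge\frac12\binom k{k/2}\{\theta(1-\theta)\}^{k/2}\ge\frac{b^{-k}}{2(k+1)} .$$

With $c'=1-e^{-2c}$, we have $b^2\le1+(1-\delta)(p^{2r}-1)\le(1-\delta c')p^{2r}$. Therefore

$$pe_*\ge\frac{\exp(\delta c'k/2-2r\log p)}{2(k+1)}\to\infty,$$

since $k\to\infty$ and $r\log p=o(k)$. □

**Remark 2.8.** The tests $\phi_j$ are only shown to exist. In the range of Theorem 2.7, the polynomial-time Bonferroni method with $q=1/\log p$ is optimal to first order if $r\log p\to0$. By Theorem 2.5(ii), it is otherwise within a factor $O(1+\sqrt{r\log p})$ of $a(p,r)$. We do not know whether this factor can be removed efficiently. Some restriction on $r$ is needed in Theorem 2.7: at $r=1$, Chebyshev's inequality shows that $\mu/\sqrt p\to\infty$ suffices, whereas $a(p,1)\sim2p$.

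## 3. A study of the one-way layout

This section illustrates the results in the layout with $p$ groups of size $k$, where $r=1/k$. The calculations are analytical, and no simulations are reported.

Table 1 evaluates (2.4). With about $\log p$ observations per coefficient, knowing only a variance bound raises the required signal by about 79%.

Table 1. Ratio of $a(p,r)$ to the Gaussian threshold $2\sqrt{2\log p}$

| $r\log p$ | 0.1 | 0.25 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|
| Ratio | 1.05 | 1.14 | 1.31 | 1.79 | 3.66 | 8.19 |

Theorem 2.5 would be false for the usual normal $p$-values of the least squares $t$-statistics. Take $k=n^{1/3}$, $p=n^{2/3}$, $q=1/n$, $\beta=0$, and Student errors with five degrees of freedom. By Lévy's inequality, a group sum exceeds $n^{0.19}$ in absolute value with probability at least

$$\tfrac12\,\mathbb P\Big(\max_{i\le k}|\varepsilon_i|>n^{0.19}\Big)\ge ckn^{-0.95}$$

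for some $c>0$. The groups are independent and $pk=n$. So, with probability tending to one, some $t$-statistic exceeds $n^{0.02}$ in absolute value, and both methods select a false variable. With the $p$-values (2.1), both are consistent.

The exact constant in Theorem 2.7 concerns errors that need not be identically distributed, but the factor $p^r$ remains for i.i.d. errors whose law may depend on $n$. Suppose that $r\log p\to\infty$, $r\sqrt{\log p}\to0$ and $k$ is even. Put $\Delta=(1-\delta)\sqrt2\,p^r$. Let every error equal $\pm\Delta$ with probability $1/(2\Delta^2)$ each, and zero otherwise. Samples with $k/2$ zeros and $k/2$ values $\Delta$ are equally likely under $\beta_j=0$ and $\beta_j=\Delta$. Their total probability is at least $\{2\Delta^{-2}(1-\Delta^{-2})\}^{k/2}/(k+1)$, so again $pe_*\to\infty$. Restricting to symmetric i.i.d. errors therefore lowers the threshold in this range by a factor of at most $\sqrt2+o(1)$.

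## Appendix A.

The inverse moment bound in the first lemma is known for determinantal sampling (Dereziński et al., 2020). We include its short proof.

**Lemma A.1.** *The matrix $X_B$ has rank $p$, and $\mathbb E\{(X_B^TX_B)^{-1}\}_{jj}\le m_{jj}/\tau$. Moreover, $\mathbb P(\Omega^c)\le q$.*

**Proof.** The rank is $p$ because $B\supseteq B^0$. Write $G=X^TX$ and $G_A=X_A^TX_A$. By the Cauchy–Binet formula,

$$\mathbb P(B=A)=\frac{\det G_A}{\tau^p\det G}\,\tau^{|A|}(1-\tau)^{n-|A|}.$$

Now let $A$ contain each index independently with probability $\tau$. Let the superscript $(j)$ denote deletion of row and column $j$. Cramer's rule and Cauchy–Binet give

$$\mathbb E(G_B^{-1})_{jj}\le\frac{\mathbb E\det G_A^{(j)}}{\tau^p\det G}=\frac{\tau^{p-1}\det G^{(j)}}{\tau^p\det G}=\frac{m_{jj}}\tau .$$

If $x_i^T$ is row $i$ of $X$, then $\mathbb P(i\notin B^0)=\det(G-x_ix_i^T)/\det G=1-h_{ii}$. Thus $\mathbb P(i\in B)\le\tau+r=\rho-D^{-2}$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le n\exp(-2ND^{-4})\le q$. □

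**Lemma A.2.** *The variable $Z_{j1}$ has mean $\sqrt\tau\beta_j/(\sigma\sqrt{m_{jj}})$ and variance at most one. For measurable $f\ge0$,*

$$\mathbb E\Big[1_\Omega\prod_{l=1}^Nf(Z_{jl})^{1/(N\rho)}\Big]\le\{\mathbb Ef(Z_{j1})\}^{1/\rho}.$$

**Proof.** Given $B_1$, the estimate $\widehat\beta_j^{(1)}$ is unbiased, with variance at most $\sigma^2(G_{B_1}^{-1})_{jj}$. So the first claim follows from Lemma A.1.

Finner's (1992) inequality states that

$$\mathbb E\prod_lF_l^{1/s}\le\prod_l(\mathbb EF_l)^{1/s}$$

if the $F_l\ge0$ are functions of independent variables, each of which enters at most $s$ of the $F_l$, where $s\ge1$. On $\Omega$, apply it conditionally on the subsamples, with $s=N\rho\ge1$. Then drop $1_\Omega$ and use the independence of the $B_l$. This gives the bound

$$\Big(\mathbb E\big[\mathbb E\{f(Z_{j1})\mid B_1\}^{1/s}\big]\Big)^N .$$

Jensen's inequality completes the proof. □

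Part (a) below is dual to the sharp Hellinger bound for given means and variances (Nishiyama, 2020), whose extremal two-point laws we used in Theorem 2.7. Part (b) rests on an inequality that interpolates between those of Catoni (2012) and Delyon (2009).

**Lemma A.3.** *Let $\Delta>0$, and let $Z$ have mean $\Delta$ and variance at most one.*

*(a) There is a strictly positive $g\in\mathcal G$, depending only on $\Delta$, such that $g(z)g(z')\ge1+\Delta^2/4$ whenever $z+z'\ge\Delta$. Consequently $\mathbb Eg(Z)^{-1}\le(1+\Delta^2/4)^{-1}$.*

*(b) For $0<\alpha\le1$, there is a strictly positive $g\in\mathcal G$ with*

$$\mathbb Eg(Z)^{-\alpha}\le\exp\Big\{-\frac{\alpha\Delta^2}{2(1+\alpha)(1+\Delta^2)}\Big\}.$$

**Proof.** (a) Put $x=2/\Delta$ and $g(z)=\{(z+x)^2+1+x^2\}/\{2(1+x^2)\}$. By the Cauchy–Schwarz inequality,

$$g(z)g(z')\ge\frac{(z+z'+2x)^2}{4(1+x^2)}\ge1+\frac{\Delta^2}4 .$$

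For the second claim, take $z=Z$ and $z'=\Delta-Z$, and use $\mathbb Eg(\Delta-Z)\le1$.

(b) Put $c=(2+\alpha)/6$ and $c'=\alpha(1+2\alpha)/6$. The polynomials $P(y)=1+y+cy^2$ and $Q(y)=1-\alpha y+c'y^2$ are strictly positive, and

$$\alpha P'Q+PQ'=2cc'(1+\alpha)y^3 .$$

So $P^\alpha Q$ is smallest at zero, which gives $P^{-\alpha}\le Q$. Let $g(z)=P(\lambda z)/(1+c\lambda^2)$. Since $\alpha c+c'=\alpha(1+\alpha)/2$,

$$\mathbb Eg(Z)^{-\alpha}\le(1+c\lambda^2)^\alpha\,\mathbb EQ(\lambda Z)\le\exp\Big\{-\alpha\lambda\Delta+\frac{\alpha(1+\alpha)}2\lambda^2(1+\Delta^2)\Big\}.$$

Choose $\lambda=\Delta/\{(1+\alpha)(1+\Delta^2)\}$. □

In the remaining lemmas, $X\in\mathcal X(p,r)$ with $r\le1$, and $\mathcal V$ is the column space of $X$. Let $\mathcal P$ be the weakly closed convex hull of the laws satisfying (1.2) with $\sigma=1$. This set is tight, hence weakly compact.

**Lemma A.4.** *For every unit vector $w\in\mathcal V$, there are at most $4/r$ unit vectors $z_l\in\mathbb R^n$ with disjoint supports such that*

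$$\langle z_l,w\rangle=\sqrt{\omega_l},\qquad 0<\omega_l\le r,\qquad \sum_l\omega_l=1,\qquad \sum_l\|Hz_l\|^2\le14 .$$

**Proof.** Let $k=\lceil1/r\rceil\le2/r$. Order the indices by decreasing $w_i^2$ and split them into consecutive groups $C_0,C_1,\dots$ of size $k$, appending zero rows to $X$ if needed. Let $s_g$ be the mean of $w_i^2$ over $C_g$, with $s_g=0$ beyond the last group. Then $\sum_gs_g=1/k$, and $s_{g+1}\le w_i^2\le s_{g-1}$ for $i\in C_g$ and $g\ge1$.

Make each index of $C_0$ a block by itself. For these blocks, $w_i^2=\langle w,He_i\rangle^2\le r$ and $\|He_i\|^2\le r$.

Form $k$ further blocks by giving each of them one index from every $C_g$ with $g\ge1$, using independent uniform permutations. Let $A$ be such a block, let $w_A$ be $w$ with the entries outside $A$ set to zero, and put $\bar s=\sum_{g\ge2}s_g$. Then

$$\bar s\le\|w_A\|^2\le1/k\le r .$$

Write $w_A=\sum_{g\ge1}\zeta_g$, where $\zeta_g$ is the entry taken from $C_g$. The $\zeta_g$ are independent and $\|H\zeta_g\|^2\le r\|\zeta_g\|^2$. For $\zeta=\sum_{g\ge2}\zeta_g$ we obtain

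$$\mathbb E\|H\zeta\|^2\le\|\mathbb E\zeta\|^2+\sum_{g\ge2}\mathbb E\|H\zeta_g\|^2\le\bar s/k+r\bar s\le2r\bar s .$$

Since $\|Hw_A\|^2\le2\|H\zeta_1\|^2+2\|H\zeta\|^2$, it follows that $\mathbb E\{\|Hw_A\|^2/\|w_A\|^2\}\le6r$, with $0/0=0$. The expected sum of these ratios over all blocks is at most $7kr\le14$. Fix a realization with sum at most $14$, and normalize the non-zero vectors $w_A$. □

The next lemma is the main step toward Theorem 2.7. It bounds the probability that a change in $\beta$ can be imitated by a change in the errors. The proof looks at the direction in which this is easiest, where a second-order optimality condition reduces the problem to one dimension.

**Lemma A.5.** *For each $0<\eta<1/2$ there are $K,r_0>0$, depending only on $\eta$, with the following property. Let $r\le r_0$, let $u\in\mathcal V$ be a unit vector, and let $a>0$ satisfy $x_0:=r(1-\eta)^2a^2/4\ge\eta$. If $\varepsilon$ and $\varepsilon'$ have laws in $\mathcal P$, with any joint distribution, then $d=\varepsilon-\varepsilon'$ satisfies*

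$$\mathbb P\big(d\in\mathcal V,\ \langle u,d\rangle\ge a\big)\le e^{\eta/r}(1+x_0)^{K-1/(2r)} .$$

**Proof.** Put $K_1=112/\eta^3$. Choose $0<\theta\le1$ with $(4e/\theta)^\theta\le e^{\eta/2}$, and set

$$K_2=K_1/\theta,\qquad k'=1/r-K_1-4K_2,\qquad \nu=2+(k'-4)\frac{x_0}{1+x_0}.$$

For $r_0$ small enough, $k'-4\ge1/(2r)$. Hence $2<\nu\le1/r$ and $\nu-1\ge\eta/(4r)$.

*Step 1: the worst direction.* Fix $C<\infty$ and let $\mathcal A=\{d\in\mathcal V,\ \|d\|\le C\}$. The function

$$F(v)=\mathbb E\big[\langle v,d\rangle_+^\nu1_{\mathcal A}\big]$$

is twice continuously differentiable and positively homogeneous of degree $\nu$. Let $w$ maximize $F$ on the unit sphere of $\mathcal V$. Write $M=F(w)$ and $t=\langle w,d\rangle$. Markov's inequality gives

$$\mathbb P\big(\mathcal A\cap\{\langle u,d\rangle\ge a\}\big)\le M/a^\nu,\tag{A.1}$$

so we may assume $M>0$.

For $v\in\mathcal V$ orthogonal to $w$, we have $F(w+sv)\le M(1+s^2\|v\|^2)^{\nu/2}$, with equality at $s=0$. Comparing second derivatives at zero yields

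$$(\nu-1)\,\mathbb E\big[t_+^{\nu-2}\langle v,d\rangle^21_{\mathcal A}\big]\le M\|v\|^2 .$$

Let $\widetilde{\mathbb P}$ be the probability with density $t_+^\nu1_{\mathcal A}/M$. For $z\in\mathbb R^n$, take $v=Hz-\langle z,w\rangle w$, so that $\|v\|\le\|Hz\|$. Since $d\in\mathcal V$ under $\widetilde{\mathbb P}$, we obtain

$$\widetilde{\mathbb E}\langle z,d/t-w\rangle^2\le\frac{\|Hz\|^2}{\nu-1}.\tag{A.2}$$

*Step 2: most blocks carry their share of $t$.* Take $z_l$ and $\omega_l$ from Lemma A.4. By (A.2) and Markov's inequality, the event

$$\mathcal E=\Big\{\sum_l\big(\langle z_l,d\rangle/t-\sqrt{\omega_l}\big)^2\le\frac{28}{\nu-1}\Big\}$$

has $\widetilde{\mathbb P}(\mathcal E)\ge1/2$.

Call $l$ *deficient* if $\langle z_l,d\rangle<(1-\eta)\sqrt{\omega_l}\,t$, and *heavy* if $\omega_l\ge K_2r^2$. On $\mathcal E$, the deficient indices have total weight $\sum\omega_l\le28/\{\eta^2(\nu-1)\}\le K_1r$. So at most $\theta/r$ heavy indices are deficient. The indices that are not heavy have total weight at most $4K_2r$.

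Consequently, on $\mathcal E$, the set $J$ of heavy, non-deficient indices satisfies

$$\sum_{l\in J}\omega_l\ge k'r .\tag{A.3}$$

It is obtained by deleting at most $\theta/r$ elements from a fixed set of size at most $4/r$. Hence it belongs to a deterministic family $\mathcal J$ of sets satisfying (A.3), with

$$|\mathcal J|\le(4e/\theta)^{\theta/r}\le e^{\eta/(2r)} .$$

*Step 3: a fixed set of blocks.* Fix $J\in\mathcal J$ and $y>0$. Let $g_l$ be given by Lemma A.3(a) for $\Delta=\sqrt{\omega_l}\,y$, and put

$$W=\prod_{l\in J}g_l(\langle z_l,\varepsilon\rangle),\qquad W'=\prod_{l\in J}g_l(-\langle z_l,\varepsilon'\rangle).$$

The $z_l$ have disjoint supports, so $\mathbb EW\le1$ and $\mathbb EW'\le1$ under (1.2). These bounds extend to mixtures, and to weak limits because $W$ and $W'$ are continuous and non-negative. Thus $\mathbb E\sqrt{WW'}\le1$. Markov's inequality now gives

$$\mathbb P\big(\langle z_l,d\rangle\ge\sqrt{\omega_l}\,y\ \text{for all }l\in J\big)\le\prod_{l\in J}\Big(1+\frac{\omega_ly^2}4\Big)^{-1/2}\le\Big(1+\frac{ry^2}4\Big)^{-k'/2}.\tag{A.4}$$

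The last step uses $\omega_l\le r$, concavity of the logarithm, and (A.3).

*Step 4: integration.* If no index of $J$ is deficient and $(1-\eta)t\ge y$, then the event in (A.4) occurs. Summing over $\mathcal J$ and substituting $x=ry^2/4$, we find

$$\begin{aligned}\frac M2\le\mathbb E\big[t_+^\nu1_{\mathcal A\cap\mathcal E}\big]&\le\frac{|\mathcal J|}{(1-\eta)^\nu}\int_0^\infty\nu y^{\nu-1}\Big(1+\frac{ry^2}4\Big)^{-k'/2}dy\\&=\frac{|\mathcal J|\,\nu}2\,\frac{a^\nu}{x_0^{\nu/2}}\int_0^\infty x^{\nu/2-1}(1+x)^{-k'/2}\,dx .\end{aligned}$$

By the choice of $\nu$, the function $x^{\nu/2-1}(1+x)^{2-k'/2}$ is largest at $x_0$. Since $\int_0^\infty(1+x)^{-2}dx=1$,

$$\frac M{a^\nu}\le|\mathcal J|\,\frac\nu{x_0}(1+x_0)^{2-k'/2}.$$

Finally, $\nu/x_0\le1/(r\eta)\le e^{\eta/(2r)}$ for $r_0$ small enough. Put $K=2+(K_1+4K_2)/2$, insert the bound in (A.1), and let $C\to\infty$. □

The last lemma is the standard duality between tests and couplings, adapted to our hypotheses.

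**Lemma A.6.** *Suppose that the probability in Lemma A.5 is at most $\gamma>0$ for all joint laws with marginals in $\mathcal P$. Then there is a continuous $\phi:\mathbb R^n\to[0,1]$ such that, for every $v\in\mathcal V$ and every $\varepsilon$ with law in $\mathcal P$,*

$$\mathbb E\phi(v+\varepsilon)\le3\gamma\ \ \text{if }\langle u,v\rangle\le0,\qquad \mathbb E\phi(v+\varepsilon)\ge1-3\gamma\ \ \text{if }\langle u,v\rangle\ge a .$$

**Proof.** Let $\mathcal K=\{v\in\mathcal V:\langle u,v\rangle\ge0\}$, a closed convex cone. The functions $c_s(x)=\min\{1,s\operatorname{dist}(x,\mathcal K)\}$ are Lipschitz and subadditive. They increase to the indicator of the complement of $\mathcal K$ as $s\to\infty$.

For every joint law with marginals in $\mathcal P$, we thus have $\mathbb Ec_s(\varepsilon-\varepsilon'-au)>1-2\gamma$ for large $s$. These joint laws form a weakly compact set, so one value of $s$ works for all of them.

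Fix $P,P'\in\mathcal P$. By Kantorovich duality (Villani, 2003, Theorem 1.3), there are bounded continuous $f,g$ with $g(y)-f(x)\le c_s(x-y)$ and

$$\mathbb E_{P'}g(\varepsilon+au)-\mathbb E_Pf(\varepsilon)>1-2\gamma .$$

Put $\phi(y)=\inf_x\{f(x)+c_s(x-y)\}$. Then $g\le\phi\le f$, and $\phi(y)-\phi(x)\le c_s(x-y)$. After adding a constant, $\phi$ belongs to the convex set $\mathcal T$ of continuous functions into $[0,1]$ that satisfy $\phi(x)\ge\phi(y)$ whenever $x-y\in\mathcal K$. Moreover,

$$\Gamma(\phi;P,P'):=\mathbb E_{P'}\phi(\varepsilon+au)-\mathbb E_P\phi(\varepsilon)>1-2\gamma .$$

The function $\Gamma$ is affine in $\phi$. It is affine and continuous in $(P,P')$ on the compact convex set $\mathcal P^2$. The minimax theorem of Fan (1953) therefore gives

$$\sup_{\phi\in\mathcal T}\min_{P,P'}\Gamma=\min_{P,P'}\sup_{\phi\in\mathcal T}\Gamma\ge1-2\gamma .$$

Choose $\phi\in\mathcal T$ with $\Gamma\ge1-3\gamma$ for all $P,P'$. As $0\le\phi\le1$, the claims hold for $v=0$ and $v=au$. Monotonicity with respect to $\mathcal K$ extends them to the remaining $v$. □
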